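# Optimal Estimation of Differential Correlation Matrices under Strong Background Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two $p\times p$ correlation matrices differ in at most $s$ entries per row, thresholding the sample correlations recovers their difference with entrywise error $(\log p/n)^{1/2}$. This rate is minimax, but the known lower bound comes from nearly independent variables, whereas the method is meant for strongly co-expressed genes. We determine the optimal rate as a function of the strength of the background correlation. We construct an adaptive estimator whose error in entry $(i,j)$ is at most of order $(v_iv_j\log p/n)^{1/2}$. Here $v_i\le1$ is the variance of variable $i$ left unexplained by a ridge regression with about $\min(n,p/s)$ degrees of freedom. The bound holds for all sub-Gaussian populations with a sparse difference, and needs no factor model, eigengap or incoherence condition. A matching lower bound gives the minimax rates under the spectral, matrix $\ell_1$, Frobenius and maximum norms for every regular profile of unexplained variance. These rates can be polynomially faster than $n^{-1/2}$, and estimators that treat each pair of variables separately can lose a factor $n/\log p$ in squared risk. Testing, approximate sparsity and differential covariance matrices with unequal sample sizes are also treated.

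## 1 Introduction

Differential co-expression analysis looks for pairs of genes whose correlation changes between two conditions. The changes are few, but they occur against a strong background. Shared regulators, cell composition and batch effects correlate most genes with many others, and can account for much of their variance (Leek and Storey, 2007).

Suppose that we have independent samples of sizes $n_1$ and $n_2$, both of order $n$, from $p$-variate populations with correlation matrices $R_1$ and $R_2$. The means and variances are unknown and may differ between the populations. The target is $D=R_1-R_2$. Cai and Zhang (2016) showed that sparsity of $D$ alone is enough. If each row of $D$ has at most $s$ nonzero entries, their adaptive thresholding estimator, which builds on Cai and Liu (2011), has squared spectral risk of order at most $s^2\log p/n$, however dense $R_1$ and $R_2$ are. They obtained a matching lower bound by setting $R_2=I$ and applying the result of Cai and Zhou (2012).

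That lower bound says nothing about the dense backgrounds for which direct estimation was designed. When genes are strongly correlated, so are the errors of their sample correlations. The many unchanged correlations then carry information about the noise in the few changed ones. Thresholding does not use this information. Neither do the pairwise statistics in later work on testing, such as Cai and Liu (2016) and Chang et al. (2017).

Gains from dependence are known in related problems. For sparse mean vectors, see Hall and Jin (2010) and, under equicorrelation, Kotekal and Gao (2023). For a single covariance matrix, Fan, Liao and Mincheva (2013) remove a few well-separated principal components before thresholding. The closest method to ours is that of Shah et al. (2020), who flatten the singular values of the data and thereby tolerate a small eigengap. Their guarantees are for Gaussian or elliptical data. They assume a low-rank part plus a remainder with eigenvalues bounded below, and contain bias terms that depend on this decomposition. Shu and Zhu (2026) transform both samples before testing equality of covariances, and require an estimated transformation to be consistent in operator norm. None of these results gives the optimal rate for $D$ when the background is unknown and has no such decomposition.

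In this paper we find that rate. Let $\omega(m)$ bound the variance of each standardized variable that is left unexplained with $m$ degrees of freedom, in the sense defined in Section 2. For delocalized eigenvectors it is, up to constants, the fraction of variance outside the first $m$ principal components. We show that the minimax entrywise error is of order
$$
\delta=\min\left\{\omega\big(\min(n,p/s)\big)\Big(\frac{\log p}{n}\Big)^{1/2},\ \ \omega(p/s)\right\}, \tag{1.1}
$$
and that the minimax squared spectral risk is of order $s^2\delta^2$. The rate of Cai and Zhang is the case $\omega\equiv1$.

Formula (1.1) says that about $\min(n,p/s)$ components of the background can be removed at no cost. More than $n$ components cannot be learned, and a change among more than $p/s$ components can itself be sparse. The second term is the order of the largest sparse change that the background permits. One estimator attains (1.1) without knowing $s$ or $\omega$, and it also adapts to the unexplained variance of each individual gene.

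The main difficulty is bias. With a number of degrees of freedom proportional to $n$, plug-in residual covariances have a relative bias of constant order. This bias depends on the unknown distributions and need not cancel between the populations. We remove it by a convex program over correlation matrices indexed by the subjects. A second difficulty is that the variances are known only to relative accuracy $n^{-1/2}$, which may be far coarser than the accuracy sought for $D$. We work with a functional of $R_t$ on which such errors act only multiplicatively.

Section 2 describes the estimator, and Section 3 gives the upper and lower bounds. Section 4 treats testing and two further estimation problems. The proofs are in the Appendix.

## 2 Estimation of the Differential Correlation Matrix

Let $Y^{(t)}$ be an observation from population $t\in\{1,2\}$, centered and scaled to have covariance matrix $R_t$. Singular $R_t$ are allowed. Throughout, $p\geq 2$ and
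$$
n=\lfloor\min(n_1,n_2)/4\rfloor,\qquad \epsilon=(\log p/n)^{1/2}.
$$
We write $\|\cdot\|$, $\|\cdot\|_{\ell_1}$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral norm, the largest absolute column sum, the Frobenius norm and the largest absolute entry. For a vector $v$ we put $V=\operatorname{diag}(v)$. Inequalities between vectors are coordinatewise.

We start with the population quantities behind the procedure. The parallel sum of $R\succeq0$ and $K\succ0$ is $R:K=K-K(R+K)^{-1}K$ (Anderson and Duffin, 1969). It satisfies
$$
u^\top(R:K)u=\min_{\beta}\big\{(u-\beta)^\top R(u-\beta)+\beta^\top K\beta\big\}. \tag{2.1}
$$
Hence $R:K$ is increasing, concave and homogeneous of degree one in $(R,K)$, and it is bounded above by both $R$ and $K$. For a positive diagonal matrix $H$,
$$
(HRH):K=H\{R:(H^{-1}KH^{-1})\}H. \tag{2.2}
$$

**Definition 2.1.** Let $m>0$. A vector $v\in(0,\infty)^p$ is *$m$-admissible* for $R$ if
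$$
[R:(p/m)V]_{ii}\le v_i,\qquad 1\le i\le p.
$$

By (2.1), this means that each $Y_i$ has a linear predictor with
$$
E(Y_i-\beta^\top Y)^2+\frac pm\sum_l v_l\beta_l^2\le v_i .
$$
When $m\ll p$, the penalty prevents a variable from predicting itself. With $K=(p/m)V$, the regression has
$$
\operatorname{tr}\{R(R+K)^{-1}\}=\sum_i (R:K)_{ii}/K_{ii}\le m
$$
degrees of freedom. The vector of ones is always admissible, and admissibility is preserved when $m$ increases.

Suppose that $v$ is $m$-admissible for both populations. Put $\Phi_t=R_t:K$ and
$$
Q_t=K^{-1/2}\Phi_tK^{-1/2},\qquad W=V^{-1/2}(\Phi_1-\Phi_2)V^{-1/2},\qquad B=V^{-1/2}DV^{-1/2}. \tag{2.3}
$$
Since $I-Q_t=(I+K^{-1/2}R_tK^{-1/2})^{-1}$, the resolvent identity gives $W=(I-Q_1)B(I-Q_2)$. Zhao, Cai and Li (2014) use the same identity for differences of precision matrices. We write it as
$$
B=W+T(B),\qquad T(B)=\text{the symmetric part of }\ Q_1B+BQ_2-Q_1BQ_2. \tag{2.4}
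$$

The entries of $Q_t$ are at most $m/p$ in absolute value, so $T$ contracts on matrices with $s$-sparse rows when $m$ is a small multiple of $p/s$. We will also show that $W$ can be estimated with entrywise error of order $\epsilon$ when $m$ is a small multiple of $n$. This leads to the following procedure, which has two tuning constants $c_1$ and $\tau$.

From each sample, form $2n$ differences of disjoint pairs of observations and divide them by $\sqrt2$. Split them into a pilot half and a main half, and scale each column of each half to have mean square one. If a column vanishes, return zero. Let $\tilde R_t$ be the second moment matrix of the scaled pilot half, and let $Z_t\in\mathbb R^{n\times p}$ be the scaled main half. For each candidate sparsity $s'\in\{1,2,4,\dots,2^{\lceil\log_2p\rceil}\}$, set $m=c_1\min(n,p/s')$ and carry out Steps 1–3.

**Step 1 (noise levels).** With $\rho=2^{-p}$, let $\hat v=\hat v^{s'}$ solve
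$$
v_i=\rho+\tfrac12\sum_{t=1}^2[\tilde R_t:(p/m)V]_{ii},\qquad 1\le i\le p. \tag{2.5}
$$
The solution is unique. It maximizes $\sum_i v_i$ over the convex set of $v\geq\rho$ on which (2.5) holds with "$\le$"; see the proof of Lemma A.1. Put $K=(p/m)\hat V$.

**Step 2 (residual covariances).** For $t=1,2$, let $\hat M_t$ minimize
$$
\frac1n\operatorname{tr}\big(K^{-1}Z_t^\top MZ_t\big)-\log\det M \tag{2.6}
$$
over positive definite $n\times n$ matrices $M$ with unit diagonal. Put $\hat\Phi_t=Z_t^\top\hat M_tZ_t/n$.

**Step 3 (thresholding).** Define $\hat Q_t$, $\hat W$ and $\hat T$ by (2.3) and (2.4), using $\hat\Phi_t$ and $\hat v$. Starting from $B^{(0)}=0$, apply entrywise soft thresholding:
$$
B^{(r)}=\operatorname{soft}_{\lambda_r}\big\{\hat W+\hat T(B^{(r-1)})\big\},\qquad \lambda_r=\max(5\cdot2^{-r},\tau\epsilon).
$$
Stop at the first $r\ge1$ with $\lambda_r=\tau\epsilon$, and put $\hat D^{s'}=\hat V^{1/2}B^{(r)}\hat V^{1/2}$.

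**Step 4 (selection).** Let $\hat s$ be the smallest candidate $s'$ such that $\hat D^{s'}$ has at most $s'$ nonzero entries per row and
$$
|\hat d^{s'}_{ij}-\hat d^{s''}_{ij}|\le4\tau\epsilon\,(\hat v_i^{s''}\hat v_j^{s''})^{1/2}\quad\text{for all }i,j\text{ and all candidates }s''>s'.
$$
The estimator $\hat D^*$ is $\hat D^{\hat s}$ with its entries truncated to $[-2,2]$.

**Remark 2.1.** Taking $M=I$ in Step 2 would give the sample correlation matrix. The proof shows that the minimizer amounts to giving observation $k$ the weight $1/(1-h_k)$, where $h_k$ is its leave-one-out leverage in the weighted sample. Niu et al. (2025) introduced weights of this form to remove inversion bias when rows are sampled from a known matrix. Here the population leverages are unknown, and (2.6) finds the weights from the data. Other ingredients also have precedents. Equation (2.5) resembles the equation for Lewis weights (Cohen and Peng, 2015), decreasing thresholds are used in robust PCA (Netrapalli et al., 2014), and Step 4 follows Lepski (1990).

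## 3 Theoretical Properties

We assume that, for a constant $L\ge2$,
$$
\|u^\top Y^{(t)}\|_{\psi_2}\le L\,(u^\top R_tu)^{1/2}\qquad\text{for all }u\in\mathbb R^p,\ t=1,2. \tag{3.1}
$$
Every Gaussian population satisfies (3.1). The two distributions may have different shapes, and they need not be elliptical or be linear images of independent variables. The condition is stronger than the coordinatewise sub-Gaussian condition of Cai and Zhang (2016), because we also need to control regression residuals.

### 3.1 A Bound for Every Background

**Theorem 3.1 (Upper bound).** *Fix $L$ and $A>0$. There are positive constants $c_1,\tau,c,C$, depending only on $L$ and $A$, with the following property. Suppose that (3.1) holds, $n\le p$, $\log p\le cn$, and each row of $D$ has at most $s$ nonzero entries, where $1\le s\le p$. Then, with probability at least $1-p^{-A}$, each row of $\hat D^*$ has at most $2s$ nonzero entries and*
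$$
|\hat d^*_{ij}-d_{ij}|\le C\Big(\frac{v_iv_j\log p}{n}\Big)^{1/2},\qquad 1\le i,j\le p, \tag{3.2}
$$
*for every $v\ge2^{-p}$ that is $c\min(n,p/s)$-admissible for both $R_1$ and $R_2$. If $s\le p/(2n)$ or $D=0$, then on the same event $|\hat d^*_{ij}-d_{ij}|\le|d_{ij}|$ for all $i,j$.*

The choice $v\equiv1$ recovers the rate of thresholding. The next result shows that $v$ can be taken much smaller whenever the leading principal components explain most of the variance. Write
$$
\zeta_k(R)=p^{-1}\sum_{j>k}\lambda_j(R),
$$
where the eigenvalues are in decreasing order.

**Proposition 3.1.** *Let $k\ge1$ be an integer, and suppose that $\zeta_k(R_t)\le\zeta$ for $t=1,2$, where $0<\zeta\le1$.*

*(a) If each $R_t$ has an orthonormal eigenbasis with entries bounded by $(\mu/p)^{1/2}$, then the constant vector $2\mu\zeta$ is $2\mu k$-admissible for both matrices.*

*(b) Let $0<\eta<1$ and $b=2\eta^{-1}\log(2e/\zeta)$. Whatever the eigenvectors are, there is a vector $v$, $bk$-admissible for both matrices, with $v_i=b\zeta$ for all but at most $\eta p$ indices and $v_i=1$ for the rest.*

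*(c) Conversely, if a constant vector $v$ is $k$-admissible for a matrix $R$, then $\zeta_{2k}(R)\le2v$.*

### 3.2 Rate Optimality

A *profile* is a nonincreasing function $\omega:(0,\infty)\to(0,1]$ with $\omega(m)=1$ for $m\le24$. The number 24 is only a convenient normalization. Define
$$
\mathcal G(s,\omega)=\left\{(R_1,R_2):
\begin{array}{l}
R_1-R_2\text{ has at most }s\text{ nonzero entries per row, and for every }m>0\\
\text{the constant vector }\omega(m)\text{ is }m\text{-admissible for }R_1\text{ and }R_2
\end{array}\right\}.
$$
For $\omega\equiv1$ this is the exactly sparse class of Cai and Zhang (2016).

**Theorem 3.2 (Lower bound).** *Fix $0<\gamma<1$. There are constants $c,C>0$, depending only on $\gamma$, with the following property. Suppose that $1\le s\le p^{1-\gamma}$, $n\le p$ and $\log p\le cn$. For any profile $\omega$, put*
$$
\underline\delta=\min\big\{\omega\big(C\min(n_1+n_2,\,p/s)\big)\,\epsilon,\ \ \omega(Cp/s)\big\}.
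$$
*For every estimator $\hat D$ there are Gaussian populations with $(R_1,R_2)\in\mathcal G(s,\omega)$ under which, with probability at least $1/2$,*
$$
\|\hat D-D\|_{\max}\ge c\underline\delta,\qquad
\min\big(\|\hat D-D\|,\|\hat D-D\|_{\ell_1}\big)\ge cs\underline\delta,\qquad
\|\hat D-D\|_F^2\ge cps\underline\delta^2 .
$$

Call a profile *regular* if $\omega(m)\le2^a\omega(2m)$ for all $m$ and a fixed $a$. For such profiles the constants inside $\omega$ can be moved outside, and the two theorems meet.

**Theorem 3.3 (Minimax rates).** *Suppose that $n_1\asymp n_2$, $1\le s\le p^{1-\gamma}$, $n\le p$, $\log p\le cn$, and $\omega$ is regular. Let $\delta$ be given by (1.1). Taking suprema over all populations that satisfy (3.1) with $(R_1,R_2)\in\mathcal G(s,\omega)$,*
$$
\inf_{\hat D}\sup E\|\hat D-D\|^2\asymp\inf_{\hat D}\sup E\|\hat D-D\|_{\ell_1}^2\asymp s^2\delta^2,
$$
$$
\inf_{\hat D}\sup E\|\hat D-D\|_F^2\asymp ps\,\delta^2,\qquad
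\inf_{\hat D}\sup E\|\hat D-D\|_{\max}^2\asymp\delta^2 .
$$
*The estimator $\hat D^*$ with $A\ge2a+3$ attains all four rates. The constants depend only on $L,A,a,\gamma$ and the bounds on $n_1/n_2$.*

Thus $\hat D^*$ needs upper bounds on $L$ and $a$, but no other knowledge of $s$ or $\omega$. Two further lower bounds complete the picture. Call an estimator *pairwise* if its $(i,j)$ entry uses only the observations on variables $i$ and $j$. Adaptive thresholding with any nonrandom tuning constant is pairwise.

**Proposition 3.2.** *Assume the conditions of Theorem 3.3.*

*(a) Every pairwise estimator has maximum squared spectral risk at least $cs^2\min\{\omega(p/s)^2,n^{-1}\}$ over $\mathcal G(s,\omega)$.*

*(b) The factor $(v_iv_j)^{1/2}$ in (3.2) is also sharp for unequal $v_i$. Let $v\in(0,1]^p$ be $m$-admissible for some correlation matrix, with $m\le p$. For every estimator there are Gaussian populations with $s=1$, for which $8v$ is $8m$-admissible, such that $\max_{i,j}|\hat d_{ij}-d_{ij}|/(v_iv_j)^{1/2}\ge c\epsilon$ with probability at least $1/2$.*

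**Remark 3.1 (Power-law spectra).** Take $\omega(m)=\min\{1,(24/\min(m,n))^{a}\}$ and $s\le p/n$. This describes leading eigenvalues of order $pj^{-1-a}$, with no eigengap required. The minimax squared spectral risk is of order
$$
s^2\log p\,/\,n^{1+2a}.
$$
At $a=1/2$ it is $s^2\log p/n^2$. Every pairwise estimator then has risk at least of order $s^2/n$, which is the order of the risk of $\hat D=0$.

**Remark 3.2 (Many factors).** Let $n_1\asymp n_2$, and let $\omega(m)=1$ for $m<k$ and $\omega(m)=\psi\ge2^{-p}$ for $m\ge k$, where $k>24$. This describes about $k$ factors with residual variance $\psi$. Theorems 3.1 and 3.2, with Lemma A.3(a), show that the optimal entrywise error in probability is of order
$$
\begin{cases}
\psi\epsilon, & k\le c\min(n,p/s),\\
\min(\psi,\epsilon), & Cn\le k\le cp/s,\\
\epsilon, & k\ge Cp/s.
\end{cases}
$$
Both transitions are located without logarithmic factors.

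The constants in these results have not been optimized, and we do not study the numerical choice of $c_1$ and $\tau$.

## 4 Other Related Problems

### 4.1 Testing Differential Correlation Matrices

Consider $H_0:R_1=R_2$, and reject when $\hat D^*\ne0$. This test has the optimal separation rate in the maximum norm.

**Proposition 4.1.** *Under the conditions of Theorem 3.3, the test has size at most $p^{-A}$, whatever the common correlation matrix is. Its power is at least $1-p^{-A}$ at all pairs in $\mathcal G(s,\omega)$ with $\|D\|_{\max}\ge C\delta$. Against the pairs in $\mathcal G(s,\omega)$ with $\|D\|_{\max}\ge c\delta$, the maximal type I and type II errors of any test sum to at least $1/2$.*

### 4.2 Optimal Estimation of Approximately Sparse Differences

The same rates hold over $\ell_q$ balls, with $s$ playing the role of an effective sparsity.

**Proposition 4.2.** *Let $0<q<1$, and replace the sparsity constraint in $\mathcal G(s,\omega)$ by $\max_i\sum_j|d_{ij}|^q\le s_0$, where $s_0=s\delta^q$. Under the conditions of Theorem 3.3, the four minimax rates are unchanged.*

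For $\omega\equiv1$ the squared spectral rate becomes $s_0^2(\log p/n)^{1-q}$, as in Cai and Zhang (2016). The estimators used for this proposition and the next depend on $s$ and $\omega$.

### 4.3 Optimal Estimation of Sparse Differential Covariance Matrices

Controls are often much more numerous than cases. In the classical rate, extra controls stop helping once $n_1$ exceeds $n_2$. With a correlated background they continue to help, because they reveal more of its components.

**Proposition 4.3.** *Define the class as in Section 3.2, with covariance matrices $\Sigma_t$ in place of $R_t$, and let the target be $\Sigma_1-\Sigma_2$. Assume the conditions of Theorem 3.3, with $n_1\asymp n_2$ replaced by $n_1\ge n_2$. Then its four minimax rates hold with $\delta$ replaced by*
$$
\min\left\{\omega\big(\min(n_1,p/s)\big)\Big(\frac{\log p}{n_2}\Big)^{1/2},\ \ \omega(p/s)\right\}.
$$

For correlation matrices with $n_1\gg n_2$, Theorems 3.1 and 3.2 remain valid but need not match. The unknown scales of the smaller sample obstruct the transfer of regressions from the larger one, and we leave this case open.

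## Appendix: Proofs

The letters $c$ and $C$ denote constants that depend only on the fixed parameters of the result being proved. When $c$ is small, the conditions $n\le p$ and $\log p\le cn$ make $n$ and $p$ large and $\epsilon$ small. An event holds *with high probability* if, for any prescribed $A'$, the constants can be chosen so that it fails with probability at most $p^{-A'}$. We intersect only polynomially many such events.

The paired differences are centered and satisfy (3.1) with $2L$ in place of $L$. The procedure is invariant to the scales of the variables, so we may assume that these differences have covariance $R_t$.

We use Theorem 9 of Koltchinskii and Lounici (2017) in the following form. Let $z_1,\dots,z_n$ be i.i.d., centered and sub-Gaussian in the sense of (3.1), with covariance $Q\preceq I$. For $x\ge1$, with probability at least $1-e^{-x}$,
$$
\Big\|\frac1n\sum_kz_kz_k^\top-Q\Big\|\le C\Big\{\Big(\frac{\operatorname{tr}Q+x}{n}\Big)^{1/2}+\frac{\operatorname{tr}Q+x}{n}\Big\}. \tag{A.1}
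$$
The case of one observation gives $\|z_1\|^2\le C(\operatorname{tr}Q+x)$ with the same probability.

We also use the following augmentation. Let $y$ have covariance $R$, let $K\succ0$, and let $u^\top Ru>0$. Put
$$
\tilde y=\begin{pmatrix}u^\top y\\-y\end{pmatrix},\qquad
\Gamma=E\tilde y\tilde y^\top+\begin{pmatrix}0&0\\0&K\end{pmatrix}\succ0,\qquad
\tilde z=\Gamma^{-1/2}\tilde y,\qquad z=(R+K)^{-1/2}y.
$$
The quadratic form of $\Gamma$ at $(1,\beta)$ is the criterion in (2.1). If $\beta_u$ is its minimizer, block inversion gives
$$
(\Gamma^{-1})_{11}=\frac1{u^\top(R:K)u},\qquad
\|\tilde z\|^2=\|z\|^2+\frac{\{(u-\beta_u)^\top y\}^2}{u^\top(R:K)u}. \tag{A.2}
$$
The last term is the square of a sub-Gaussian variable with variance at most one. In particular, the covariance of $\tilde z$ is at most $I$ and has trace at most $1+\operatorname{tr}\{R(R+K)^{-1}\}$.

### Proof of Theorem 3.1

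We take $c_1=\min(1/120,c_2/8)$, where $c_2=c_2(L)$ is the constant in Lemma A.4 below. The following three lemmas, proved afterwards, correspond to Steps 1–3.

**Lemma A.1.** *Equation (2.5) has a unique solution $\hat v$, which is nonincreasing in $m$. For fixed $m\le c_1n$, with high probability:*

*(a) $[R_t:(p/m)\hat V]_{ii}\le4\hat v_i$ for all $i$ and $t$;*

*(b) $\hat v\le3v$ for every $v\ge\rho$ that is $(m/3)$-admissible for both $R_1$ and $R_2$.*

**Lemma A.2.** *Let $K\succ0$ be a nonrandom diagonal matrix with $\operatorname{tr}\{R_t(R_t+K)^{-1}\}\le4c_1n$. Let $\Phi=R_t:K$, and let $\hat\Phi$ be given by Step 2. For fixed $w\in\mathbb R^p$, with high probability $0\preceq\hat\Phi\preceq K$ and, for all $i,j$,*
$$
|\hat\Phi_{ij}-\Phi_{ij}|\le C\epsilon(\Phi_{ii}\Phi_{jj})^{1/2},\qquad
|e_i^\top(\hat\Phi-\Phi)w|\le C\epsilon(\Phi_{ii}\,w^\top Kw)^{1/2}.
$$

**Lemma A.3.** *Let $v$ be nonrandom, with $[R_t:(p/m)V]_{ii}\le4v_i$ for all $i,t$, and let $ms\le p/120$. For $B=V^{-1/2}DV^{-1/2}$, consider the condition*
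$$
\max_i\sum_j\min(|b_{ij}|,x)\le sx. \tag{A.3}
$$

*(a) If (A.3) holds for all $x\ge1$, then $\|B\|_{\max}\le9$ and $\|B\|_{\ell_1}\le9s$.*

*(b) If (A.3) holds for all $x\ge\epsilon$, $m\le c_1n$ and $\tau$ is a large enough constant, then with high probability Steps 2 and 3, run with $v$, give*
$$
|\hat d_{ij}-d_{ij}|\le\min\{|d_{ij}|,\ 2\tau\epsilon(v_iv_j)^{1/2}\}\qquad\text{for all }i,j.
$$

Let $s^*<2s$ be the smallest candidate that is at least $s$. For each candidate $s'\ge s^*$, condition (A.3) holds with $s'$ in place of $s$ for all $x>0$, and $ms'\le c_1p$. Condition on the pilot samples and apply Lemmas A.1(a) and A.3(b). With high probability, for all $s'\ge s^*$,
$$
|\hat d^{s'}_{ij}-d_{ij}|\le\min(|d_{ij}|,e^{s'}_{ij}),\qquad e^{s'}_{ij}=2\tau\epsilon(\hat v^{s'}_i\hat v^{s'}_j)^{1/2}. \tag{A.4}
$$
The numbers $e_{ij}^{s'}$ are nondecreasing in $s'$, and the support of $\hat D^{s^*}$ lies in that of $D$. So $s^*$ meets both requirements of Step 4, and $\hat s\le s^*$. It follows that $\hat D^{\hat s}$ has at most $2s$ nonzero entries per row and that
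$$
|\hat d^{\hat s}_{ij}-d_{ij}|\le3e_{ij}^{s^*}.
$$
The value of $m$ at $s^*$ is at least $c_1\min(n,p/s)/2$. Lemma A.1(b) therefore gives (3.2) with $C=18\tau$, provided that $c\le c_1/6$. Truncation cannot increase any entrywise error.

If $s\le p/(2n)$, all candidates $s'\le s^*$ have $m=c_1n$ and give the same matrix. If $D=0$, then (A.4) holds for every candidate. In either case the last assertion follows from (A.4). $\square$

### Proof of Lemma A.1

Let $F_i(v)=\frac12\sum_t[R_t:(p/m)V]_{ii}$, and define $\hat F$ in the same way from $\tilde R_t$. Let $G$ be either $\hat F$ or $F/2$. Then $G$ is continuous, increasing and concave, takes values in $[0,1]^p$, and satisfies $G(\alpha v)\le\alpha G(v)$ for $\alpha\ge1$. For positive vectors $u$ and $v$,
$$
u\le\rho+G(u)\ \text{ and }\ v\ge\rho+G(v)\quad\Longrightarrow\quad u\le v. \tag{A.5}
$$
Indeed, if $\alpha=\max_i u_i/v_i>1$, then $u_i\le\rho+\alpha G_i(v)<\alpha v_i$ for every $i$, which is impossible.

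Iterating $v\mapsto\rho+G(v)$ from $v\equiv1+\rho$ gives a decreasing sequence that converges to a fixed point. By (A.5), this fixed point is unique and dominates every solution of $v\le\rho+G(v)$. It is nonincreasing in $m$, because $G$ is.

Let $v^\circ=\rho+F(v^\circ)/2$ and $K^\circ=(p/m)V^\circ$. Then $\operatorname{tr}\{R_t(R_t+K^\circ)^{-1}\}\le4m$. Let $\tilde S_t$ be the second moment matrix of the pilot half before its columns are scaled. Apply (A.1) to the augmented vectors with $u=e_i$ and $K=K^\circ$. With high probability, for all $i,t$ and $\beta$,
$$
|(e_i-\beta)^\top(\tilde S_t-R_t)(e_i-\beta)|\le0.1\big\{(e_i-\beta)^\top R_t(e_i-\beta)+\beta^\top K^\circ\beta\big\}. \tag{A.6}
$$
Taking $\beta=0$ shows that the diagonal of $\tilde S_t$ lies in $[0.9,1.1]$. By (2.1), so does the ratio $[\tilde S_t:K]_{ii}/[R_t:K]_{ii}$, simultaneously for all diagonal $K\succeq K^\circ$. Rescaling by (2.2) gives
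$$
F(v)/2\le\hat F(v)\le2F(v)\qquad\text{for all }v\ge v^\circ .
$$

In particular $v^\circ\le\rho+\hat F(v^\circ)$, so $v^\circ\le\hat v$ by (A.5). Hence $F(\hat v)\le2\hat F(\hat v)\le2\hat v$, which proves (a).

For $v$ as in (b), we have $F(3v)\le v$. Thus $3v\ge\rho+F(3v)/2$, and so $3v\ge v^\circ$. Consequently $\rho+\hat F(3v)\le\rho+2v\le3v$, and (A.5) gives $\hat v\le3v$. $\square$

### Proof of Lemma A.2

We first treat weights built from the population leverages, as in Niu et al. (2025).

**Lemma A.4.** *There is $c_2=c_2(L)>0$ with the following property. Let $z_1,\dots,z_n$ be as in (A.1), with $\operatorname{tr}Q\le c_2n$. Put*
$$
\nu_k=1-\min(\|z_k\|^2/n,\,1/2),\qquad S=I-Q+\frac1n\sum_k\frac{z_kz_k^\top}{\nu_k}.
$$
*Let $S_k$ be $S$ without the $k$th summand, and let $h_k=z_k^\top S_k^{-1}z_k/n$. For a fixed unit vector $u$, with high probability these matrices are invertible and*
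$$
|u^\top S^{-1}u-1|\le C\epsilon,\qquad \max_kh_k\le1/16,\qquad \max_k|\nu_k+h_k-1|\le C\epsilon .
$$

The proof of Lemma A.4 follows the present one. We drop the index $t$. Write $Z=YH$, where the rows $y_k^\top$ of $Y$ are the unscaled differences and $H$ is diagonal. Bernstein's inequality gives $\|H-I\|\le C\epsilon$ with high probability. Put $K'=H^{-1}KH^{-1}$. For a positive vector $x\in\mathbb R^n$, define
$$
U(x)=\frac1n\sum_k\frac{y_ky_k^\top}{x_k},\qquad
h_k(x;K')=\frac1n\,y_k^\top\Big(K'+\frac1n\sum_{l\ne k}\frac{y_ly_l^\top}{x_l}\Big)^{-1}y_k .
$$

*1. The minimizer of (2.6).* Apply Lemma A.4 to $z_k=(R+K)^{-1/2}y_k$. Its leverages are $h_k=h_k(\nu;K)$, and we may assume that $\nu_k\ge3/4$. Choose $\eta=C'\epsilon\le1/2$, with $C'$ so large that
$$
(1-\eta)K\preceq K'\preceq(1+\eta)K,\qquad |\nu_k+h_k-1|\le\eta/4 .
$$
On the box $\{x:|x_k/\nu_k-1|\le\eta\text{ for all }k\}$, monotonicity of the matrix inverse gives
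$$
(1-\eta)h_k\le h_k(x;K')\le h_k/(1-\eta).
$$
Therefore
$$
|1-h_k(x;K')-\nu_k|\le\eta/4+2\eta/16\le\eta\nu_k .
$$
By Brouwer's theorem, the box contains a vector $\hat\nu$ with $\hat\nu_k+h_k(\hat\nu;K')=1$ for all $k$.

Let $M=\{\operatorname{diag}(\hat\nu)+ZK^{-1}Z^\top/n\}^{-1}$. The Schur complement and Woodbury formulas give
$$
1/M_{kk}=\hat\nu_k+h_k(\hat\nu;K')=1 .
$$
So $M$ is feasible in (2.6). The gradient of the objective at $M$ is $-\operatorname{diag}(\hat\nu)$, which is orthogonal to every feasible direction. By strict convexity, $M=\hat M$. The Woodbury formula and (2.2) now yield
$$
\hat\Phi=\{HU(\hat\nu)H\}:K=H\Psi H,\qquad \Psi=U(\hat\nu):K'.
$$
In particular $0\preceq\hat\Phi\preceq K$, and
$$
(1-\eta)\{U(\nu):K\}\preceq\Psi\preceq(1-\eta)^{-1}\{U(\nu):K\}. \tag{A.7}
$$

*2. Quadratic forms.* Fix $u$ with $u^\top Ru>0$. Apply Lemma A.4 to the augmented vectors $\tilde z_k$ and the unit vector proportional to $\Gamma^{-1/2}e_1$. Call the resulting weights $\tilde\nu_k$. By the first formula in (A.2) and its sample version, with high probability
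$$
u^\top\{U(\tilde\nu):K\}u=\{1+O(\epsilon)\}\,u^\top\Phi u .
$$
By the second formula in (A.2), $\max_k|\tilde\nu_k-\nu_k|\le C\log p/n$ with high probability. Since all weights lie in $[1/2,1]$, we may replace $\tilde\nu$ by $\nu$. Then (A.7) gives
$$
|u^\top(\Psi-\Phi)u|\le C\epsilon\,u^\top\Phi u .
$$
If $u^\top Ru=0$, then $\Phi u=\Psi u=0$ almost surely. For fixed $u$ and $w$, normalize both in the seminorm defined by $\Phi$ and apply the last bound to their sum and difference. With high probability,
$$
|u^\top(\Psi-\Phi)w|\le C\epsilon\,(u^\top\Phi u\ \,w^\top\Phi w)^{1/2}. \tag{A.8}
$$

*3. The estimated scales.* The first claim of the lemma follows from (A.8) and $\hat\Phi_{ij}=H_{ii}H_{jj}\Psi_{ij}$. For the second, write
$$
e_i^\top\hat\Phi w=H_{ii}\,e_i^\top\Psi w+H_{ii}\,e_i^\top\Psi(H-I)w .
$$
The first term is handled by (A.8) and $\Phi\preceq K$. For the second term, use $\Psi\preceq K'$ and the fact that $H$ and $K'$ are diagonal:
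$$
|e_i^\top\Psi(H-I)w|\le\Psi_{ii}^{1/2}\{w^\top(H-I)K'(H-I)w\}^{1/2}\le C\epsilon(\Phi_{ii}\,w^\top Kw)^{1/2}.\qquad\square
$$

### Proof of Lemma A.4

Let $\eta\le1/32$ be a constant to be chosen, and let
$$
\mathcal E=\Big\{\Big\|\frac1n\sum_kz_kz_k^\top-Q\Big\|\le\eta,\ \ \max_k\|z_k\|^2\le\eta n\Big\}.
$$
By (A.1), $P(\mathcal E^c)\le(n+1)e^{-c_2n}$ if $c_2=c_2(L,\eta)$ is small. On $\mathcal E$ we have $S\succeq S_k\succeq I/2$, so $h_k\le2\eta\le1/16$.

*1. Concentration.* For a unit vector $u$, define
$$
f(u)=\max_{\|x\|\le2}(2u^\top x-x^\top Sx),
$$
and define $f_k(u)$ in the same way from $S_k$. Both lie in $[0,4]$. They equal $u^\top S^{-1}u$ and $u^\top S_k^{-1}u$ whenever the respective matrix is at least $I/2$. Let $x_k$ be the maximizer of least norm for $f_k$. It is independent of $z_k$, and
$$
0\le f_k(u)-f(u)\le2(x_k^\top z_k)^2/n. \tag{A.9}
$$
Let $E_k$ denote expectation given $z_1,\dots,z_k$. Then $(E_k-E_{k-1})f=(E_k-E_{k-1})(f-f_k)$. By (A.9) and Jensen's inequality, these martingale differences have conditional $\psi_1$ norm at most $C/n$. Hence $\operatorname{var}f(u)\le C/n$. Bernstein's inequality for martingales and (A.9) show that, with high probability,
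$$
|f(u)-Ef(u)|+|f_k(u)-Ef(u)|\le C\epsilon. \tag{A.10}
$$

*2. The mean.* Put $\theta=\sup_{\|u\|=1}|Ef(u)-1|\le3$. By the first step,
$$
\|f_1(u)-1\|_{L^2}\le\theta+Cn^{-1/2}\qquad\text{for every unit vector }u.
$$
On $\mathcal E$, put
$$
\xi_k=\nu_k+h_k-1=\frac{\|z_k\|^2}{n}\big\{f_k(z_k/\|z_k\|)-1\big\}, \tag{A.11}
$$
where the right side is zero if $z_k=0$. Then $|\xi_k|\le\eta$. Since the function $f_1$ is independent of $z_1$,
$$
\|\xi_11_{\mathcal E}\|_{L^2}\le\eta(\theta+Cn^{-1/2}). \tag{A.12}
$$

The Sherman–Morrison formula gives $S^{-1}z_k/\nu_k=S_k^{-1}z_k/(1+\xi_k)$. Expanding $u^\top S^{-1}Su$ on $\mathcal E$, we obtain
$$
1=u^\top S^{-1}(I-Q)u+\frac1n\sum_k\frac{(u^\top S_k^{-1}z_k)(z_k^\top u)}{1+\xi_k}. \tag{A.13}
$$
Let $G=S_1^{-1}$ if $S_1\succeq I/2$, and $G=0$ otherwise. Then $G$ is independent of $z_1$ and $\|G\|\le2$. The variable $\chi=(u^\top Gz_1)(z_1^\top u)$ satisfies $E\chi=E\,u^\top GQu$ and $\|\chi\|_{L^2}\le C_L$, where $C_L$ depends only on $L$. On $\mathcal E$ we also have
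$$
|u^\top(S^{-1}-G)(I-Q)u|\le\frac2n\,|u^\top Gz_1|\,|z_1^\top G(I-Q)u|,
$$
and the right side has mean at most $8/n$.

Multiply (A.13) by $1_{\mathcal E}$ and take expectations. By exchangeability, (A.12) and the Cauchy–Schwarz inequality,
$$
|1-E\,u^\top Gu|\le2C_L\eta(\theta+Cn^{-1/2})+8/n+CP(\mathcal E^c)^{1/2}.
$$
Moreover, $|E\,u^\top Gu-Ef(u)|\le C/n+CP(\mathcal E^c)$ by (A.9). Taking the supremum over $u$ gives
$$
\theta\le2C_L\eta\,\theta+Cn^{-1/2}.
$$
Choose $\eta=\min\{1/32,1/(4C_L)\}$. Then $\theta\le Cn^{-1/2}$.

The bound on $u^\top S^{-1}u$ now follows from (A.10). So does $|f_k(u)-1|\le C\epsilon$ with high probability for each fixed $u$. Apply this conditionally on $z_k$, with $u=z_k/\|z_k\|$. By (A.11) and a union bound over $k\le n\le p$, we get $\max_k|\xi_k|\le C\epsilon$. $\square$

### Proof of Lemma A.3

Put $\ell=m/p$. We have $0\preceq Q_t\preceq I$ and $(Q_t)_{ii}\le4\ell$. Hence $\|Q_t\|_{\max}\le4\ell$, $\|Q_te_i\|^2\le4\ell$ and $\|W\|_{\max}\le8$. For a symmetric matrix $X$ we have $\|X\|\le\|X\|_{\ell_1}$, so each of $Q_1X$, $XQ_2$ and $Q_1XQ_2$ has entries bounded by $4\ell\|X\|_{\ell_1}$. Thus
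$$
\|T(X)\|_{\max}\le12\ell\|X\|_{\ell_1}. \tag{A.14}
$$

(a) Let $x=\max(1,\|B\|_{\max})$. By (A.3), $\|B\|_{\ell_1}\le sx$. By (2.4) and (A.14), $\|B\|_{\max}\le8+x/10$. Therefore $x\le9$.

(b) Lemma A.2 applies because $\operatorname{tr}Q_t\le4m$. With high probability,
$$
0\preceq\hat Q_t\preceq I,\qquad (\hat Q_t)_{ii}\le5\ell,\qquad
\|\hat Q_t-Q_t\|_{\max}\le C\epsilon\ell,\qquad \|\hat W-W\|_{\max}\le C\epsilon .
$$
So $\hat T$ satisfies (A.14) with 15 in place of 12. The entries of $(\hat Q_1-Q_1)B$ and $B(\hat Q_2-Q_2)$ are at most $C\epsilon\ell\|B\|_{\ell_1}$. Next,
$$
\hat Q_1B\hat Q_2-Q_1BQ_2=(\hat Q_1-Q_1)B\hat Q_2+Q_1B(\hat Q_2-Q_2).
$$
Condition on the second sample and apply Lemma A.2 to the first, with $w=K^{-1/2}B\hat Q_2e_j$. With high probability, for all $i,j$,
$$
|e_i^\top(\hat Q_1-Q_1)B\hat Q_2e_j|\le C\epsilon\,\ell^{1/2}\|B\hat Q_2e_j\|\le C\epsilon\ell\|B\|_{\ell_1}.
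$$
The other term is bounded in the same way, with the nonrandom vector $K^{-1/2}BQ_1e_i$. Since $\ell\|B\|_{\ell_1}\le1$ by (a), identity (2.4) gives
$$
\|\hat W+\hat T(B)-B\|_{\max}\le C_1\epsilon. \tag{A.15}
$$

Take $\tau\ge\max(1,2C_1)$. We claim that $|b^{(r)}_{ij}-b_{ij}|\le\min(|b_{ij}|,2\lambda_r)$ for all $r$. For $r=0$ this follows from (a). If it holds for $r-1$, then (A.3) gives $\|B^{(r-1)}-B\|_{\ell_1}\le2s\lambda_{r-1}\le4s\lambda_r$. Hence
$$
\|\hat W+\hat T(B^{(r-1)})-B\|_{\max}\le C_1\epsilon+60\ell s\lambda_r\le\lambda_r .
$$
Whenever $|z-b|\le\lambda$, we have $|\operatorname{soft}_\lambda(z)-b|\le\min(|b|,2\lambda)$. This completes the induction, and multiplication by $(v_iv_j)^{1/2}$ proves (b). $\square$

### Proof of Theorem 3.2

*1. The construction.* Let $N=n_1+n_2$. By symmetry assume that $n_2\le n_1$, so that $n_2\le7n$. Put
$$
g=\lceil p/s\rceil,\qquad g_0=\lfloor g/2\rfloor,\qquad r=16N,
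$$
$$
\alpha=\omega(264r)/32,\qquad \psi=\omega(8g)/8,\qquad \Delta=\min\{\psi/2,\ c_0(\alpha+\psi)\epsilon\},
$$
where $c_0=c_0(\gamma)\le1$ is small. Then $g\ge p^\gamma$ and $\Delta\ge c\underline\delta$.

Divide the variables into $g$ modules whose sizes differ by at most one. Each size is at most $s$ and at least $p/(2g)\ge s/4$. Every variable in module $j$ equals
$$
X_j=f_0+\alpha^{1/2}u_j^\top f+\varepsilon_j .
$$
Here $f_0\sim N(0,1)$, $f\sim N(0,I_r)$ and $\varepsilon\in\mathbb R^g$ are independent. We take $\varepsilon\sim N(0,\psi I)$ in population 1 and $\varepsilon\sim N(0,\psi I+\Delta\Pi)$ in population 2. The matrix $\Pi$ is the adjacency matrix of the matching $\{j,g_0+\pi(j)\}$, $j\le g_0$, for a permutation $\pi$.

As a prior, let $\pi$ be uniform and let the loadings $u_j$ be independent $N(0,I_r/r)$ vectors, common to both populations. Let $U$ be the matrix with rows $u_j^\top$. Let $P_U$ be the orthogonal projection in $\mathbb R^g$ onto the span of $\mathbf 1$ and the columns of $U$. Call $U$ *good* if
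$$
\max_j\|u_j\|^2\le2,\qquad \max_j(P_U)_{jj}\le33r/g .
$$

The first condition fails with probability at most $ge^{-r/8}$. The second is trivial if $g\le33r$. Otherwise we use the fact that an $a\times b$ standard Gaussian matrix, $a\geq b$, has least singular value at least $\sqrt a-\sqrt b-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). It shows that the column-centered version of $U$ has squared least singular value at least $g/(4r)$, except with probability $e^{-r/2}$. Under the first condition its rows have squared norm at most 8, so $(P_U)_{jj}\le1/g+32r/g$. Thus $U$ is good with probability at least $7/8$.

*2. Good loadings give pairs in $\mathcal G(s,\omega)$.* All variances lie in $[1,2]$ and agree between the populations. Hence $D$ vanishes outside the blocks of matched modules. On each matched block it is constant, with absolute value in $[\Delta/2,\Delta]$. Its rows are therefore $s$-sparse.

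Admissibility is trivial for $m\le24$. For $m>24$, let $K=(p/m)\omega(m)I$, and let $\Sigma_t$ be the $p\times p$ covariance matrix. By (2.2), $[R_t:K]_{ii}\le[\Sigma_t:2K]_{ii}$. A coefficient vector $x\in\mathbb R^g$, spread evenly within modules, gives $\beta\in\mathbb R^p$ with $\|\beta\|^2\le(2g/p)\|x\|^2$. By (2.1), it is enough to find for each $j$ a vector $x$ with
$$
\|x\|^2\le\frac m{8g},\qquad \operatorname{var}(X_j-x^\top X)\le\frac{\omega(m)}2. \tag{A.16}
$$
The covariance of $\varepsilon$ has norm at most $1.5\psi$. There are three cases.

- If $m\ge8g$, take $x=e_j$. The variance is zero.
- If $264r\le m<8g$, take $x=P_Ue_j$. Then $\|x\|^2\le33r/g\le m/(8g)$. Both $f_0$ and $f$ cancel, so the variance is at most $1.5\psi\le\omega(m)/2$.
- If $24<m<\min(264r,8g)$, take $x=\mathbf 1/g$. Then $\|x\|^2=1/g$ and $f_0$ cancels. The variance is at most $8\alpha+1.5\psi\le\omega(m)/2$.

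*3. The information in the data.* Reveal $f_0$ and $f$ for all $N$ subjects, and let $\mathbf F$ be the $N\times r$ matrix of the values of $f$. With probability at least $1-e^{-N/2}\ge7/8$, we have $\mathbf F\mathbf F^\top/r\succeq I/4$. Condition on such factor values and on $\pi$, and integrate over $U$ under its unrestricted Gaussian prior.

The vectors $(X_j-f_0)\in\mathbb R^N$, $j\le g$, are then jointly Gaussian. Each has covariance
$$
\Omega=\alpha\mathbf F\mathbf F^\top/r+\psi I\succeq\max\{\psi,(\alpha+\psi)/4\}\,I .
$$
Matched vectors have cross-covariance $\Delta J$, where $J$ is the diagonal projection onto the subjects of sample 2. All other cross-covariances vanish. The matrix $\Theta=\Delta\,\Omega^{-1/2}J\Omega^{-1/2}$ satisfies
$$
\|\Theta\|\le\frac12,\qquad \|\Theta\|_F^2\le\frac{16n_2\Delta^2}{(\alpha+\psi)^2}\le112c_0^2\log p. \tag{A.17}
$$
Each matched pair contributes $-\frac12\log\det(I-\Theta^2)\le\|\Theta\|_F^2$ to the Kullback–Leibler divergence from the model with $\Pi=0$. The conditional mutual information between $\pi$ and the data is therefore at most $112c_0^2g_0\log p$.

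*4. Fano's inequality.* Given $\hat D$, let $\hat\pi(j)$ be an index $l\le g_0$ that maximizes the absolute value of the average of $\hat D$ over the block $(j,g_0+l)$. A uniform permutation agrees with a fixed map in at least $k=\lceil g_0/2\rceil$ places with probability at most $1/k!$. Also $\log k!\ge\gamma g_0\log p/4$ for large $p$. By Fano's inequality, $\hat\pi$ agrees with $\pi$ in at least $k$ places with conditional probability at most
$$
\frac{112c_0^2g_0\log p+\log2}{\log k!}\le\frac14,
$$
if $c_0$ is small.

Consequently, with probability at least $1/2$, the loadings are good and $\hat\pi(j)\ne\pi(j)$ for more than $g_0/2$ indices $j$. The same probability bound then holds for some fixed good $U$ and fixed $\pi$.

For each such $j$, the average of $\hat D-D$ has absolute value at least $\Delta/4$ over one of the blocks $(j,g_0+\pi(j))$ and $(j,g_0+\hat\pi(j))$. One such block gives $\|\hat D-D\|_{\max}\ge\Delta/4$, and makes the spectral and matrix $\ell_1$ norms at least $s\Delta/16$. All of them together give
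$$
\|\hat D-D\|_F^2\ge(g_0/2)(s\Delta/16)^2\ge cps\Delta^2.\qquad\square
$$

### Proof of Theorem 3.3

Regularity and $n_1\asymp n_2$ give $\underline\delta\asymp\delta$, so the lower bounds follow from Theorem 3.2.

For the upper bounds, regularity gives $\omega(m)\ge p^{-a}\ge2^{-p}$ for $m\le p$. On the event of Theorem 3.1,
$$
\|\hat D^*-D\|_{\max}\le C\omega(\min(n,p/s))\,\epsilon .
$$
If $s>p/(2n)$, the right side is also at most $C\omega(p/s)$. If $s\le p/(2n)$, then Theorem 3.1 and Lemma A.3(a) give
$$
\|\hat D^*-D\|_{\max}\le\|D\|_{\max}\le9\,\omega\{p/(120s)\}\le C\omega(p/s).
$$
In both cases $\|\hat D^*-D\|_{\max}\le C\delta$. The error matrix is symmetric with at most $3s$ nonzero entries per row, which gives the other three bounds on this event.

Off the event, every entry of the error is at most 4 in absolute value. This contributes at most $16p^{2-A}$ to each risk. Since $\delta^2\ge p^{-2a-1}$, the contribution is at most $16\delta^2$. $\square$

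### Proof of Proposition 3.1

(a) Let $v=2\mu\zeta$, $m=2\mu k$ and $\kappa=pv/m$. Then
$$
[R_t:\kappa I]_{ii}\le\frac\mu p\sum_j\frac{\kappa\lambda_j}{\kappa+\lambda_j}\le\frac\mu p(k\kappa+p\zeta)=v .
$$

(b) We use a deletion argument in the spirit of Dunagan and Vempala (2004). Put $\kappa=p\zeta/k$ and $m=bk$. Start with $\mathcal I=\{1,\dots,p\}$, and write $R_{t,\mathcal I}$ for the principal submatrix. As long as some $i\in\mathcal I$ and some $t$ satisfy $[R_{t,\mathcal I}:\kappa I]_{ii}>\kappa m/p$, delete that $i$.

Deleting $i$ multiplies $\det(I+R_{t,\mathcal I}/\kappa)$ by $1-[R_{t,\mathcal I}:\kappa I]_{ii}/\kappa$. So the nonnegative quantity $\sum_t\log\det(I+R_{t,\mathcal I}/\kappa)$ falls by at least $m/p$ at each deletion. By concavity of the logarithm, its initial value is at most
$$
2\{k\log(1+1/\zeta)+k\}\le2k\log(2e/\zeta).
$$
At most $\eta p$ indices are therefore deleted. Set $v_i=\kappa m/p=b\zeta$ on the final set $\mathcal I$, and $v_i=1$ elsewhere. Admissibility follows from (2.1), using $\beta$ supported on $\mathcal I$ when $i\in\mathcal I$, and $\beta=0$ otherwise.

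(c) With $\kappa=pv/k$, admissibility gives $\sum_j\lambda_j/(\lambda_j+\kappa)\le k$. Hence $\lambda_j\le\kappa$ for $j>2k$, and $\sum_{j>2k}\lambda_j\le2\kappa k=2pv$. $\square$

### Proof of Proposition 3.2

(a) In the construction for Theorem 3.2, set $\alpha=0$ and $\Delta=\min(\psi/2,c_0n^{-1/2})$. Use one copy of $f_0$ for the first $g_0$ modules and an independent copy for the others. For $24<m<8g$, condition (A.16) holds with $x$ averaging over the relevant half, since $\|x\|^2\le3/g$. For $m\ge8g$ it holds with $x=e_j$.

Compare $\Pi=0$ with the single edge $\{1,g_0+1\}$. The block $(1,g_0+1)$ of a pairwise estimator depends only on the observations on $X_1$ and $X_{g_0+1}$. These variables are independent, except that under the second model they have correlation $\Delta/(1+\psi)$ in population 2. The Kullback–Leibler divergence is at most $n_2\Delta^2\le7c_0^2$. By Le Cam's two-point bound, under one of the two models the block average has error at least $\Delta/4$ with probability at least $1/4$. The spectral error is then at least $s\Delta/16$.

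(b) Let $v$ be $m$-admissible for $R$. Take $X=X_0+V^{1/2}\varepsilon$, where $X_0\sim N(0,R)$ is independent of $\varepsilon$. Let $\varepsilon$ be $N(0,I)$ in the larger sample and $N(0,I+c_0\epsilon\Pi)$ in the other, where $\Pi$ is a random matching of the variables as before.

Let $K=(p/m)V$, and let $\beta$ minimize (2.1) for $R$ and $u=e_i$. Then $\beta^\top V\beta\le v_i$, so
$$
[R_t:K]_{ii}\le[\Sigma_t:2K]_{ii}\le2v_i+1.5\|V^{1/2}(e_i-\beta)\|^2\le8v_i .
$$
Thus $8v$ is $8m$-admissible. Matched pairs have $|d_{ij}|\ge c_0\epsilon(v_iv_j)^{1/2}/2$. Reveal $X_0$, and apply steps 3 and 4 of the proof of Theorem 3.2 to $V^{-1/2}\hat DV^{-1/2}$, with $g=p$, $\Omega=I$ and $\Delta=c_0\epsilon$. $\square$

### Proof of Proposition 4.1

The size bound is the case $D=0$ of Theorem 3.1. The power bound follows from the maximum norm bound in the proof of Theorem 3.3.

For the lower bound, use the construction for Theorem 3.2. Compare $\Pi=0$ with a single edge $\{j,g_0+j\}$, where $j$ is uniform on $\{1,\dots,g_0\}$. Given factor values satisfying (A.17), the likelihood ratios of different edges are independent under the null. The $\chi^2$ divergence is therefore
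$$
\frac{\det(I-\Theta^2)^{-1}-1}{g_0}\le\frac{p^{224c_0^2}}{g_0}.
$$
For small $c_0$, this quantity and the probabilities of bad loadings or bad factor values can all be made as small as we wish by decreasing $c$. Hence the two error probabilities sum to at least $1/2$. $\square$

### Proof of Proposition 4.2

The differences constructed for Theorem 3.2 have $s$-sparse rows and entries bounded by $\Delta\le\delta$. They belong to the new class, which gives the lower bounds.

For the upper bounds, note that for all $x\ge\delta$,
$$
\sum_j\min(|d_{ij}|,x)\le s_0x^{1-q}\le sx .
$$
If the first term attains the minimum in (1.1), apply Lemma A.3(b) with $m=c_1\min(n,p/s)$ and $v\equiv\omega(m)$, and truncate the result to $[-2,2]$. Otherwise use $\hat D=0$, and apply Lemma A.3(a) with $m=p/(120s)$ and $v\equiv\omega(m)$.

In both cases, with high probability the error has maximum norm at most $C\delta$ and matrix $\ell_1$ norm at most $Cs\delta$. The bounds $\|X\|\le\|X\|_{\ell_1}$ and $\|X\|_F^2\le p\|X\|_{\max}\|X\|_{\ell_1}$ for symmetric $X$ give the remaining norms. Expectations are handled as in the proof of Theorem 3.3. $\square$

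### Proof of Proposition 4.3

The proof of Theorem 3.2 bounds $[\Sigma_t:2K]_{ii}$, so it also shows that $(\Sigma_1/2,\Sigma_2/2)$ belongs to the covariance class. This gives the lower bounds.

If $\omega(p/s)$ attains the minimum, the zero estimator attains the rate by Lemma A.3(a), whose proof does not use unit diagonals. Otherwise put
$$
n'=\lfloor n_1/4\rfloor,\qquad m=c_1\min(n',p/s),\qquad v=\omega(m),\qquad \kappa=pv/m .
$$
Let $\tilde S$ be the second moment matrix of $n'$ unscaled pilot differences from population 1, and put $\hat Q=\tilde S(\tilde S+\kappa I)^{-1}$. The $i$th column of $\hat Q$ minimizes (2.1) for $\tilde S$, $K=\kappa I$ and $u=e_i$. Inequality (A.6) holds with $\Sigma_1$ and $K^\circ=\kappa I$, by the same proof. With high probability, therefore,
$$
\hat Q_{ii}\le2m/p,\qquad [(I-\hat Q)\Sigma_1(I-\hat Q)]_{ii}\le2v .
$$

Define $\hat T$ with $\hat Q_1=\hat Q_2=\hat Q$. It satisfies (A.14). For $B=(\Sigma_1-\Sigma_2)/v$ we have
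$$
(I-\hat Q)B(I-\hat Q)=B-\hat T(B).
$$
By Lemma A.3(a), this matrix has bounded entries. Hence $[(I-\hat Q)\Sigma_2(I-\hat Q)]_{ii}\le Cv$ as well.

Let $S_t$ be the second moment matrix of $n$ fresh differences from population $t$, and put
$$
\hat W=(I-\hat Q)(S_1-S_2)(I-\hat Q)/v .
$$
Given the pilot sample, $\hat W$ has mean $B-\hat T(B)$, and its entries are differences of averages of products of sub-Gaussian variables with bounded variance. Bernstein's inequality gives (A.15) with high probability. The induction in Lemma A.3 then shows that Step 3 returns a matrix supported on the support of $\Sigma_1-\Sigma_2$, with entrywise error at most $Cv\epsilon$.

Letting $m\to0$ in the definition of the class shows that all variances are at most one. We may therefore truncate to $[-2,2]$ and conclude as in the proof of Theorem 3.3. $\square$
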